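\documentstyle[aps,prl]{revtex}

\begin{document}
\draft
\title{A Short Proof of Synchronization on a Directed Ring
of Pulse-Coupled Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical pulse-coupled oscillators on a directed ring, with a positive
phase response curve of positive derivative, synchronize in finite time
from almost every initial state. We give a short, self-contained proof of
this theorem of Vilar and Corral [arXiv:cond-mat/9807403]. A lower bound
on the time between firings allows a captured oscillator to be deleted
from the ring, and a comparison of areas across a single firing completes
an induction on the number of oscillators. The proof does not use an
intermediate claim of the original argument, to which we give a
counterexample.
\end{abstract}

\narrowtext

Oscillators that communicate only through brief pulses, such as cardiac
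pacemaker cells or fireflies, can come to fire in unison without a leader.
For identical oscillators with a concave charging curve and excitatory
all-to-all coupling, Mirollo and Strogatz proved that this happens from
almost every initial state \cite{Mirollo}. Their proof rests on two facts.
Pulses expand volume in phase space, and oscillators that have fired
together act as one from then on, so that one can argue by induction on
their number.

With local coupling the second fact is in doubt, because two neighbors
that have fired together go on to receive different pulses. Aeyels and
Wylleman, for instance, point out that the volume method gives absorption
in general weakly coupled networks, but to conclude synchronization there
they must assume that clusters never break up \cite{Aeyels}. Global results
for cycles are known for a different class of response curves, which both
delay and advance the phase \cite{Nunez}. For the directed ring,
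D\'{\i}az-Guilera, P\'erez, and Arenas used return maps to describe
synchronization as a succession of absorptions, each of which lowers the
dimension of the system \cite{Diaz}. The general theorem is due to Vilar
and Corral \cite{Vilar}. They showed that two neighbors that fire together
once do so forever, an event they named a {\it capture}, by a case analysis
of the number of pulses received in a cycle and of chains of units
overtaking one another. They then argued that captures occur almost surely,
by following one phase through infinitely many pulses.

In this Letter we prove their theorem with one inequality in place of each
of these two steps. Captures come from Ref.~\cite{Vilar}, the picture of a
shrinking ring from Ref.~\cite{Diaz}, and the use of expansion together
with induction from Ref.~\cite{Mirollo}. The simplification lies in looking
only at the shortest interval between two firings of a unit, which removes
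the case analysis, and in arranging the induction so that only one firing
has to be examined. (Lower bounds on firing intervals have been used for
other purposes in networks with delay \cite{Wu}.)

The model is that of Ref.~\cite{Vilar}, with the free period as the unit
of time. There are $N$ units, labeled modulo $N$, with phases
$\phi_i\in[0,1]$. While all phases are below $1$ they grow at unit speed.
A unit with $\phi_i\ge1$ {\it fires} instantaneously:
\begin{equation}
\phi_i\to0,\qquad
\phi_{i+1}\to h(\phi_{i+1})\ \mbox{ if }\phi_{i+1}>0,
\label{model}
\end{equation}
where $h(\phi)=\phi+\Delta(\phi)$ and $\Delta$ is the phase response curve.
The pulse may cause further firings, and all the firings at one instant
form an {\it avalanche}. A state {\it synchronizes} if some avalanche of
its trajectory contains all the units, after which all phases are equal
forever. Otherwise we call the state {\it bad}.

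The theorem is the following. {\it If $\Delta$ is differentiable, with
$\Delta>0$ and $\Delta'>0$ on $(0,1]$, then for every $N$ the bad states
have Lebesgue measure zero in $[0,1]^N$.} The proof has two parts. The
first shows that a capture turns a ring of $N$ units into a ring of $N-1$.
The second deduces the theorem by induction on $N$.

Both parts use the number
$\phi^\star=\inf\{\phi\in(0,1]:h(\phi)\ge1\}$. Since $h$ is continuous and
increasing and $h(1)>1$, we have $\phi^\star<1$, and a pulse makes a unit of
phase $\phi>0$ fire exactly when $\phi\ge\phi^\star$. If $\phi^\star=0$,
every state in $(0,1)^N$ synchronizes at its first avalanche, so we assume
$\phi^\star>0$. An avalanche occurs whenever some phase equals $1$, and in
terms of the phases at its onset,
\begin{equation}
i\mbox{ fires}\iff
\phi_i=1,\mbox{ or }\,(i-1\mbox{ fires and }\phi_i\ge\phi^\star).
\label{rule}
\end{equation}
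Read around the ring from any unit of phase $1$, this rule determines the
avalanche, even when several units reach the threshold together. The units
that fire end at phase $0$ and the others end below $1$, so a positive time
passes before the next avalanche.

For the first part, we begin by showing that {\it two firings of the same
unit are at least $\phi^\star$ apart}. Fix $k$. Among all pairs of firings
of a common unit within the first $k$ avalanches, take one with the smallest
separation $\tau$, say firings of unit $i$ at times $t$ and $t+\tau$. They
are consecutive firings of $i$, so $\tau\le1$. By minimality, unit $i-1$
fires at most once in $(t,t+\tau]$. Its pulse, if there is one, finds $i$ at
a phase at most $\tau$, and so advances it by at most $\Delta(\tau)$. Since
$i$ reaches the threshold at time $t+\tau$,
\begin{equation}
\tau+\Delta(\tau)\ge1,
\label{interval}
\end{equation}
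that is, $\tau\ge\phi^\star$. As $k$ was arbitrary, the assertion follows.
In particular, avalanches cannot accumulate, and trajectories exist for all
times.

Now let $N\ge2$ and start from $(1,x_2,\dots,x_N)$ with
$\phi^\star\le x_2<1$, so that units $1$ and $2$ fire together at time $0$.
Whenever they have fired together, unit $1$ fires next after a time
$\tau\in[\phi^\star,1]$. Unit $2$ receives no pulse in between, so it then
has phase $\tau\ge\phi^\star$ and fires as well. The two units therefore
have the same firing times. Also $\phi_2\le\phi_1$ throughout, so unit $2$
never starts an avalanche on its own. Hence unit $3$ receives a pulse
exactly when unit $1$ fires, and the units $1,3,\dots,N$ evolve as a ring
of $N-1$ units. (For $N=2$ this is a single unit, which is its own
neighbor.) Consequently, for $\phi^\star\le x_2<1$,
\begin{equation}
(1,x_2,x_3,\dots,x_N)\mbox{ is bad}
\iff(1,x_3,\dots,x_N)\mbox{ is bad}.
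\label{delete}
\end{equation}

For the second part, write $x=(x_2,\dots,x_N)$, let $\mu$ be Lebesgue
measure in these $N-1$ variables, and set
\[
{\cal B}_c^N=\{x\in(0,1)^{N-1}:(c,x)\mbox{ is bad}\},\qquad c=0,1.
\]
These sets, like the set of all bad states, are Borel, because the state
at the onset of the $k$th avalanche is a Borel function of the initial
state.

For $N\ge2$, divide the cube $[0,1]^N$ into chords parallel to
$(1,\dots,1)$. Each chord is a piece of free trajectory, running from a face
$\phi_i=0$ to a face $\phi_j=1$, so either all of its points are bad or none
is. Let $S$ be the area of the shadow of the bad states, that is, of their
projection on the hyperplane orthogonal to $(1,\dots,1)$. The bad parts of
the $N$ faces $\phi_i=0$ cover this shadow exactly once, apart from the
boundaries of the faces, which contribute no area. The same is true of the
bad parts of the $N$ faces $\phi_j=1$. On every face the projection
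multiplies area by $1/\sqrt N$, and rotating the labels of the ring
preserves badness. Thus
\begin{equation}
\mu({\cal B}_0^N)=S/\sqrt N=\mu({\cal B}_1^N).
\label{flux}
\end{equation}
By Fubini's theorem the bad states have zero volume if $S=0$. It therefore
suffices to prove that $\mu({\cal B}_1^N)=0$.

We do so by induction on $N$. A single unit always synchronizes, so
${\cal B}_1^1$ is empty. Let $N\ge2$. By Eq.~(\ref{delete}), the part of
${\cal B}_1^N$ with $x_2\ge\phi^\star$ is
$[\phi^\star,1)\times{\cal B}_1^{N-1}$, which has measure zero by the
induction hypothesis. Let ${\cal B}$ be the remaining part, so that
$\mu({\cal B})=\mu({\cal B}_1^N)$. For $x\in{\cal B}$ only unit $1$ fires,
and the bad state $(1,x)$ becomes the bad state $(0,H(x))$, where
\[
H(x)=(h(x_2),x_3,\dots,x_N)\in(0,1)^{N-1}.
\]
Hence $H({\cal B})\subset{\cal B}_0^N$. The map $H$ is one-to-one, with
Jacobian $1+\Delta'(x_2)$, so Eq.~(\ref{flux}) and a change of variables
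\cite{Rudin} give
\begin{equation}
\mu({\cal B})=\mu({\cal B}_0^N)\ge\mu(H({\cal B}))
=\mu({\cal B})+\int_{\cal B}\Delta'(x_2)\,d\mu .
\label{expand}
\end{equation}
Since $\mu({\cal B})$ is finite and $\Delta'>0$, this forces
$\mu({\cal B})=0$. The theorem is proved.

An example shows that bad states can occur, and why all the phases have to
be varied together. Take $N=3$ and $\Delta(\phi)=0.1+\phi$, so that
$\phi^\star=0.45$, and start from $(1-s,\,0.4,\,0.25)$ with $0<s<0.05$. The
states at the onsets of the first six avalanches are
\[
\begin{array}{c|ccc}
 & \phi_1 & \phi_2 & \phi_3\\ \hline
1 & 1 & 0.4+s & 0.25+s\\
2 & 0.1-2s & 1 & 0.35-s\\
3 & 0.3 & 0.2+2s & 1\\
4 & 1 & 0.5+2s & 0.3\\
5 & 0.3 & 0.3 & 1\\
6 & 1 & 0.6 & 0.3
\end{array}
\]
and from then on the last two alternate. Unit $2$ is captured in the fourth
avalanche, but unit $1$ never fires together with its left neighbor,
unit $3$. This holds for a whole interval of initial values of $\phi_1$,
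with the other initial phases fixed. The second step of Ref.~\cite{Vilar}
asserts that such a set of values always has measure zero, so that
intermediate claim is false as stated. Its derivation treats the arrival
times of the pulses at a unit as independent of the initial phase of that
unit, whereas on a closed ring they can depend on it. Here unit $3$ first
fires at time $0.3+s$. The theorem itself is unaffected, since a segment
has zero volume in the cube.

To summarize, when $\Delta>0$ and $\Delta'>0$, synchronization of the
directed ring from almost every state follows from two inequalities.
Inequality (\ref{interval}) makes captures permanent, so that a captured
unit can be deleted. Inequality (\ref{expand}) then shows that a bad set of
positive area would gain area at a firing, which Eq.~(\ref{flux}) forbids.
There is no need to follow the order of the firings, to iterate a return
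map, or to bound $\Delta'$ away from zero.

\end{document}
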